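\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calD}{\mathcal D}
\newcommand{\calH}{\mathcal H}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf 1}
\newcommand{\fair}{\mathrm{fair}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Descend}{\mathsf{Descend}}
\newcommand{\Screen}{\mathsf{Screen}}

\title{The Exact Label Complexity of Active Tolerant Testing\\ for Unions of Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, how many labels are needed to estimate the error of the best union of $d$ intervals under an unknown distribution on the line. For every $d\ge1$ and every additive error $\epsilon\le\frac1{10}$, the answer in the active model is
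\[
\Theta\Big(\frac1{\epsilon^2}\log\big(1+\min\{d,1/\epsilon\}\big)\Big).
\]
Our algorithm uses an unlabeled pool of size $O(d/\epsilon^2)$ and allows arbitrary label noise. This improves the main theorem of \citet{BH18}, which uses $O(\epsilon^{-6}\log\frac1\epsilon)$ labels from a pool of size $O(d\epsilon^{-2}\log\frac1\epsilon)$. The matching lower bound holds even with adaptive membership queries and a known uniform distribution. In particular, no algorithm achieves $O(1/\epsilon^2)$ labels for all $d$, and the loss is exactly one logarithm.
\end{abstract}

\section{Introduction}

Imagine holding a large collection of measurements whose labels must be bought from an expert, one at a time. Fitting a rich model will take many labels, and the money is wasted if even the best model in the class predicts poorly. How many labels does it take to find this out in advance?

\paragraph{Tolerant testing:} Unions of $d$ intervals are a basic class for this question. Finding a hypothesis within $\epsilon$ of the best takes $\Theta(d/\epsilon^2)$ labeled examples. \citet{BH18} showed that the \emph{error} of the best hypothesis can be estimated from $O(\epsilon^{-6}\log\frac1\epsilon)$ labels, however large $d$ is, if the algorithm may choose which members of an unlabeled pool to query. This improves on learning only when $d$ exceeds roughly $\epsilon^{-4}$. At the other extreme, evaluating a single given hypothesis takes $\Theta(1/\epsilon^2)$ labels.

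\paragraph{The cost of the optimization:} The ratio between the cost of evaluating the best hypothesis and the cost of evaluating a given one measures what we pay for optimizing over the class. In this work we find that ratio for all $d$ and $\epsilon$. It grows like $\log d$ until $d$ reaches $1/\epsilon$, and then it stops growing.

\section{Our Results}

Our main theorem (Theorem~\ref{thm:main}) estimates the error of the best union of $d$ intervals within $\epsilon$ using $O(\epsilon^{-2}\log(1+\min\{d,1/\epsilon\}))$ adaptive queries to a pool of $O(d/\epsilon^2)$ examples. Theorem~\ref{thm:lower} shows that this number of queries is optimal, whatever the size of the pool. It also shows that for failure probability $\delta$, the factor $\log\frac1\delta$ paid by taking a median of repetitions is necessary whenever $\log\frac1\delta=O(\sqrt d)$. We do not claim that the pool size is optimal.

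For the upper bound, we replace the limit of $d$ intervals by a price $\lambda$ per interval. The resulting optimum is an exact sum of local terms at different spatial scales, and each term is computed by circuits of minima and maxima. We estimate the sum by multilevel Monte Carlo, which telescopes over levels of accuracy. With $L$ levels, the usual analysis loses a factor $L^2$ at a single spatial scale, and there are about $L$ scales. Two lemmas bring the total loss down to $L$.

The Circuit Lemma (Lemma~\ref{lm:circuit}) approximates a circuit, at each level, by one of its leaves. A gate abandons its default input only when the other input is clearly better, so each gate is undecided at only a few levels. As a result, all levels together contribute only as much variance as a constant number of levels. The Screening Lemma (Lemma~\ref{lm:screen}) finds the relevant spatial scales at a total cost equal to that of examining a constant number of scales.

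For the lower bound, we hide a small change in the optimal error among logarithmically many magnitudes of label bias. A potential function (Lemma~\ref{lm:onecoin}) shows that one query gives information about only a constant number of these magnitudes, regardless of the earlier answers.

\section{Preliminaries and Related Work}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a^+=\max\{a,0\}$.

\subsection{Active Testing and Distance Approximation}

Let $\calI(d)$ be the class of indicator functions of unions of at most $d$ intervals. For a distribution $\calD$ on $\mathbb R\times\{0,1\}$, let
\[
\opt_d=\inf_{g\in\calI(d)}\ \Pr_{(x,y)\sim\calD}[g(x)\ne y].
\]
When $y=f(x)$ for a target function $f$, this is the distance from $f$ to $\calI(d)$. In the \emph{active} model \citep{BBBY12}, a pool of independent examples is drawn from $\calD$. The algorithm sees the points and spends one query for each label it reveals. \emph{Distance approximation} asks for $\opt_d$ within $\epsilon$ with probability at least $\frac23$. \emph{Tolerant testing} asks to distinguish $\opt_d\le\alpha$ from $\opt_d>\alpha+\epsilon$, and reduces to distance approximation \citep{PRR06}. Our bounds hold for both tasks, in the worst case over $\alpha$.

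We use two standard facts. First, for a class of VC-dimension $v$, a sample of size $O(v/\epsilon^2)$ makes all empirical errors accurate within $\epsilon$ with probability $0.99$ \citep{Tal94}. Second, if $(\xi_1,t_1),\dots,(\xi_r,t_r)$ are i.i.d.\ on a finite subset of $\{\pm1\}\times\mathbb Z$, then
\begin{equation}\label{eq:dkw}
\Pr\Big[\max_t\Big|\frac1r\sum_{i=1}^r\xi_i\one[t_i\le t]-\E\,\xi_1\one[t_1\le t]\Big|\ge z\Big]\le2e^{-rz^2/2}.
\end{equation}
To see this, list the outcomes with $\xi=1$ by increasing $t$, followed by the others by decreasing $t$. The error is at most twice the uniform error of the empirical distribution function in this order, so \eqref{eq:dkw} follows from the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90}.

\subsection{Unions of $d$ Intervals}

\citet{KR00} gave a tester that separates $\calI(d)$ from functions far from $\calI(d/\epsilon)$. \citet{BBBY12} removed the relaxation in $d$, using $O(\epsilon^{-4})$ active queries. Related work treats surface area \citep{KNOW14,Nee14}, $k$-monotonicity \citep{CGGKW19} and distribution-robust testing \citep{CFHS26}. For constant $\epsilon$ and an unknown distribution, $\Omega(d/\log d)$ examples are necessary even if all of them are labeled \citep{BFH21}.

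The closest work is that of \citet{BH18}, whose bound is the best published one that we know for distance approximation. They split the line into pieces and run agnostic learning on a random collection of pieces. We keep their first step, the passage to the empirical distribution of the pool. \citet{BBG20} estimate the best error for Lipschitz functions by local learning.

Several of our tools come from elsewhere. Multilevel Monte Carlo is due to \citet{Hei01} and \citet{Gil08}; see \citet{RG15} for randomly selected levels and \citet{GH19} for adaptive sampling within a level. Our pairs of dyadic blocks are the interaction lists of \citet{GR87}. Asymmetric stopping rules for coins, and the reduction of an adaptive lower bound to a single coin, appear in \citet{LV21}. Estimating the mean absolute bias of a population of coins, which underlies our lower bound, is a nested expectation problem. Optimal rates for such problems are the subject of recent preprints of \citet{Dew26}, which we know only by title. We claim no priority for the coin lower bound with an unlimited population, and we prove in full the version for $d$ coins that we need.

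\subsection{Gains and Crossings}

Let $F:\{0,\dots,n\}\to\mathbb R$. The \emph{gain} of a string $g\in\{0,1\}^n$ is $\sum_xg_x(F(x)-F(x-1))$. Let $\Gamma_k=\Gamma_k(F)$ be the largest gain of a string with at most $k$ runs of ones. For $\lambda\ge0$ put
\[
V_\lambda=\max_{k\ge0}\,(\Gamma_k-\lambda k),\qquad \Psi(\lambda)=V_\lambda+\lambda d.
\]
The function $\Psi$ is convex. The following duality is folklore.

\begin{lemma}\label{lm:dual}
The minimum of $\Psi$ is $\Gamma_d$, and it is attained at some $\lambda^*\in[0,\Gamma_d/d]$.
\end{lemma}
\begin{proof}
We first show that $\Gamma_{k-1}+\Gamma_{k+1}\le2\Gamma_k$. Let $g$ and $g'$ attain $\Gamma_{k-1}$ and $\Gamma_{k+1}$, and pad both with a zero at each end. We may assume that $g'$ has exactly $k+1$ runs, since otherwise $\Gamma_{k+1}=\Gamma_k$. Consider the number of changes of value of $g'$ up to position $x$, minus that of $g$. It starts at $0$, ends at $4$ or more, and moves by at most $1$ per step. So it equals $2$ at some $x$, and there $g_x=g'_x$. Exchanging the suffixes after $x$ preserves the total gain and gives two strings with at most $k$ runs each.

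Thus $\Gamma_k$ is concave and nondecreasing, with $\Gamma_0=0$. For $\lambda^*=\Gamma_{d+1}-\Gamma_d\le\Gamma_d/d$, the maximum in $V_{\lambda^*}$ is attained at $k=d$. Finally, $\Psi\ge\Gamma_d$ everywhere by definition.
\end{proof}

The quantity $V_\lambda$ is known as the upward truncated variation of $F$. Call $(a,b)$ a \emph{$y$-crossing} if $a<b$, $F(a)\le y$, $F(b)>y+\lambda$, and $y<F(x)\le y+\lambda$ for all $a<x<b$.

\begin{lemma}[{\citealp[Theorem 1]{Loc17}}]\label{lm:cross}
For $\lambda>0$, we have $V_\lambda=\int_{\mathbb R}\#\{y\text{-crossings}\}\,dy$.
\end{lemma}

The cited theorem uses a strict inequality at the lower level, which changes the count for only finitely many $y$.

\subsection{Coin Paths}

Split $\{0,\dots,n\}$ into $D$ nonempty \emph{cells} of consecutive positions, where $D$ is a power of two. We call $F$ a \emph{coin path} if
\[
F(x)=S_i+\phi(x)\quad\text{for $x$ in cell $i$},\qquad S_i=\frac1D\sum_{i'<i}\mu_{i'}.
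\]
Here $\phi$ is known and $|\phi|\le1/D$, while $\mu\in[-1,1]^D$ is unknown. A \emph{toss} of coin $i$ returns an independent $\pm1$ value with mean $\mu_i$.

We also view cell $i$ as the real interval $[\frac{i-1}D,\frac iD)$. A \emph{window} is a union of consecutive cells, and its \emph{width} is its length as a real interval. A \emph{leaf} in a window is an expression $S_i+c$, where cell $i$ lies in the window and $c$ is known. A \emph{statistic} of the window is a difference of two expressions, each built from such leaves by minima and maxima.

A \emph{form} is an affine function $\Phi$ of $\mu$; leaves are examples. Let $|\Phi|_1$ be the sum of the absolute values of the coefficients of $\mu_1,\dots,\mu_D$. If $\Phi$ is a difference of two leaves in a window of width $w$, then $|\Phi|_1\le w$. For the true $\mu$, define the seminorm
\[
\|\Phi\|_\gamma=\big(\Phi(\mu)^2+\gamma^2|\Phi|_1^2\big)^{1/2}.
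\]

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item Let $\Delta$ be a statistic of a window of width at most $w$, and let $\sigma>0$. With $O(w^2/\sigma^2)$ tosses we can compute $\hat\Delta$ such that $\Pr[|\hat\Delta-\Delta|\ge z]\le2e^{-z^2/\sigma^2}$ for all $z\ge0$. We call $\hat\Delta$ a \emph{$\sigma$-estimate}.
\item Given a form $\Phi$ and $\gamma\in(0,2]$, with $O(\gamma^{-2})$ tosses we can compute an unbiased estimate of $\Phi(\mu)$ with variance at most $\gamma^2|\Phi|_1^2$. No toss is needed if $|\Phi|_1=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, assume the width is exactly $w$ and let $i_0$ be the first cell. Then $\Delta$ is a function of the numbers $S_i-S_{i_0}\in[-w,w]$, and it is $2$-Lipschitz in the maximum norm. If $\sigma\ge4w$, replace these numbers by zero and make no toss. The error is at most $\sigma/2$, and the claimed bound exceeds $1$ for $z\le\sigma/2$. Otherwise, toss $\lceil8w^2/\sigma^2\rceil$ independently and uniformly chosen coins of the window, plug in the empirical values of $S_i-S_{i_0}$, and apply \eqref{eq:dkw}.

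For the second part, let $\Phi=c+\sum_ic_i\mu_i$. Toss coin $i$ with probability $|c_i|/|\Phi|_1$, and from the outcome $\xi$ compute $c+|\Phi|_1\,\mathrm{sign}(c_i)\,\xi$. Average $\lceil\gamma^{-2}\rceil$ repetitions.
\end{proof}

Every estimate and every call to a procedure below uses fresh randomness.

\section{The Circuit Lemma}\label{sec:circuit}

A \emph{circuit of width $w$} is a directed acyclic graph of binary min and max gates over leaves, with one output, which may itself be a leaf. Each gate $v$ has an integer \emph{depth} $k(v)\ge0$, subject to three conditions.
\begin{enumerate}
\item[(C1)] The leaves below $v$ lie in a window of width at most $2^{-k(v)}w$.
\item[(C2)] At most $12\cdot2^k$ gates have depth $k$.
\item[(C3)] Along any path toward the leaves, the depth never decreases and takes each value at most twice.
\end{enumerate}
Fix $L\ge2$ and put $R=\lceil2\ln L\rceil+2$. Then $e^{-R}\le L^{-2}$, $2^{-R}\le L^{-1}$ and $R^3\lesssim\sqrt L$.

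\begin{lemma}[Circuit Lemma]\label{lm:circuit}
Consider a circuit of width $w$ with value $X$. Let $J\le L$ and $\gamma_0>0$, and put $\gamma_j=2^j\gamma_0$ and $\theta_j=\gamma_jw$ for $0\le j\le J$. There is a procedure $\Descend(j)$ that makes $T_j$ tosses and returns a leaf $X_j$, such that independent runs satisfy
\begin{enumerate}
\item $\E(X_j(\mu)-X)^2\lesssim\theta_j^2$ for every $j$;
\item $\sum_{j<J}\theta_j^{-2}\,\E\|X_j-X_{j+1}\|_{\gamma_j}^2\lesssim1$;
\item $\sum_{j\le J}\gamma_j^2\,\E T_j\lesssim L$.
\end{enumerate}
\end{lemma}

The second statement is the important one, since the first alone would bound that sum only by $O(L)$. The procedure is built from a test that is cheap on average and rarely says yes by mistake.

\begin{lemma}\label{lm:test}
Let $\Delta$ be a statistic of a window of width at most $w$, let $\theta>0$, and put $u=\Delta/\theta$. There is a procedure $\Test(\Delta,\theta)$ such that
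\begin{enumerate}
\item if $u\le1$, it says yes with probability at most $4e^{u-R}$;
\item if $u\ge0$, it says no with probability $O(e^{-u})$;
\item its expected number of tosses is $O\big((w/\theta)^2(1+R^2\,\one[1<u<2R])\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:circuit}]
For a gate $v$ whose first and second inputs have values $p$ and $q$, let $\Delta_v=q-p$ if $v$ is a max gate, and $\Delta_v=p-q$ if it is a min gate. Put
\[
\theta_{j,v}=2^{-3k(v)/4}\,\theta_j,\qquad u_{j,v}=\Delta_v/\theta_{j,v}.
\]
$\Descend(j)$ starts at the output. At a gate $v$ it runs $\Test(\Delta_v,\theta_{j,v})$ on the window given by (C1). It moves to the second input on yes and to the first input on no, and it returns the leaf where it ends.

\emph{Statement 1.} The step out of $v$ changes the value of the current node by $|\Delta_v|$ if the wrong input is chosen, and by zero otherwise. By Lemma~\ref{lm:test}, a wrong choice has probability $O(e^{-|u_{j,v}|})$. Hence, given that $v$ is reached, the change has second moment $O(\theta_{j,v}^2)$. Suppose a descent starts at a node such that all gates at or below it have depth at least $k$. By (C3), the $i$th gate visited has depth at least $k+\lfloor(i-1)/2\rfloor$. Minkowski's inequality and a geometric sum give
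\begin{equation}\label{eq:descent}
\E\big(\text{value of the final leaf}-\text{value of the starting node}\big)^2\lesssim2^{-3k/2}\theta_j^2.
\end{equation}
The case $k=0$ is Statement 1.

\emph{Statement 2.} Runs $j$ and $j+1$ return the same leaf unless they disagree at some gate. Let $p_{j,v}$ be the probability that both reach $v$ without an earlier disagreement. By (C3), $\sum_vp_{j,v}2^{-3k(v)/2}\lesssim1$.

Condition on both runs reaching $v$ in this way, and write $u=u_{j,v}$, so that $u_{j+1,v}=u/2$. A disagreement at $v$ needs one yes and one no. By Lemma~\ref{lm:test}, its probability is $O(e^{-R}e^{-|u|/2})$ if $u\le1$, and $O(e^{-u/2})$ if $u>1$. After it, the runs continue from two nodes whose values differ by $|u|\theta_{j,v}$. Both end in the window of $v$, so $\gamma_j|X_j-X_{j+1}|_1\le2^{-k(v)}\theta_j\le\theta_{j,v}$. By \eqref{eq:descent}, the conditional expectation of $\|X_j-X_{j+1}\|_{\gamma_j}^2$ given the disagreement is $O((1+u^2)\theta_{j,v}^2)$. Therefore
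\[
\theta_j^{-2}\,\E\|X_j-X_{j+1}\|_{\gamma_j}^2\lesssim e^{-R}+\sum_{v:\,u_{j,v}>1}\frac{2^{-3k(v)/2}}{u_{j,v}}.
\]
For a fixed gate $v$, the numbers $u_{j,v}$ halve as $j$ increases, so the reciprocals of those exceeding $1$ sum to at most $2$. Summing over $j$ and using (C2) gives $O(Le^{-R}+\sum_k2^k2^{-3k/2})=O(1)$.

\emph{Statement 3.} Call $(j,v)$ \emph{critical} if $1<u_{j,v}<2R$. By (C1) and Lemma~\ref{lm:test}, a visit of run $j$ to $v$ has expected cost $O(\gamma_j^{-2}2^{-k(v)/2})$, with an extra factor $R^2$ if $(j,v)$ is critical. The runs together make $O(L)$ visits to depth $k$, by (C3). Each gate is critical for $O(R)$ values of $j$, so by (C2) only $O(2^kR)$ of these visits are critical. Thus
\[
\sum_j\gamma_j^2\,\E T_j\lesssim L+R^2\sum_{k\ge0}2^{-k/2}\min\{L,2^kR\}\lesssim L+R^2\sqrt{LR}\lesssim L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:test}]
In step $0$, take a $\theta$-estimate of $\Delta$, and stop with yes if it is at least $R\theta$. In step $i=1,\dots,R$, take a $(\theta/\sqrt i)$-estimate, and stop with no if it is below $2\theta$. If no step stops, say yes.

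For $u\le1$, looking only at steps $0$ and $R$ bounds the probability of yes by $2e^{-(R-u)^2}+2e^{-R(2-u)^2}\le4e^{u-R}$. For $u\ge3$, the probability of no is at most $\sum_{i\ge1}2e^{-i(u-2)^2}\lesssim e^{-u}$. For $0\le u<3$ the second statement is trivial.

Measure cost in units of $(w/\theta)^2$. Step $i$ costs $O(i+1)$, so the total is always $O(R^2)$. If $u\le1$, step $i+1$ is reached with probability at most $2e^{-i}$. If $u\ge2R$, step $1$ is reached with probability at most $2e^{-R^2}$. In both cases the expected cost is $O(1)$.
\end{proof}

\section{Distance Approximation for Unions of $d$ Intervals}

\begin{theorem}[main theorem]\label{thm:main}
Let $d\ge1$ be an integer and $\epsilon\in(0,\frac12)$. There is an active algorithm that, for every unknown distribution $\calD$ on $\mathbb R\times\{0,1\}$, estimates $\opt_d$ within $\epsilon$ with probability at least $\frac23$. It draws $O(d/\epsilon^2)$ unlabeled examples and makes
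\[
O\Big(\frac1{\epsilon^2}\log\big(1+\min\{d,1/\epsilon\}\big)\Big)
\]
label queries in the worst case.
\end{theorem}

The proof rests on two helper results. Theorem~\ref{thm:price} evaluates $\Psi$ at one price $\lambda$, and Lemma~\ref{lm:search} minimizes over the price with only a constant-factor overhead.

\begin{theorem}\label{thm:price}
Let $F$ be a coin path with $D$ cells, let $\lambda>0$ and $\eta\in(0,1]$, and put
\[
L=2+\log_2\min\{D,(1+\lambda D)/\eta\}.
\]
With $O(L/\eta^2)$ tosses in expectation, we can compute $\hat V$ such that $\E(\hat V-V_\lambda)^2\lesssim\eta^2$.
\end{theorem}

The next three subsections prove Theorem~\ref{thm:price}. They use this value of $L$, with $R$ as in Section~\ref{sec:circuit}.

\subsection{Decomposition into Pairs}

A \emph{block} is a window that is a dyadic subinterval of $[0,1)$. A \emph{pair} $P=(A,B)$ consists of two blocks of equal width, with $A$ to the left of $B$, that either are adjacent single cells, or are nonadjacent and have adjacent parents. Its \emph{gap} $G$ is the window between them, which consists of at most two blocks of the same width. Let $W_P=A\cup G\cup B$, and let $w_P$ be the width of $W_P$. There are at most $3/h$ pairs with block width $h$, and they satisfy $2h\le w_P\le4h$.

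For any two distinct cells, exactly one pair has the left cell in $A$ and the right cell in $B$. If the cells are not adjacent, this pair consists of their largest equal-width ancestors that are distinct and nonadjacent.

For a window $I$, viewed as a set of positions, define
\begin{align*}
M(I)&=\max_{x\in I}F(x)-\lambda,&
\alpha(I)&=\min_{a\in I}\max\Big\{F(a),\ \max_{x\in I,\,x>a}F(x)-\lambda\Big\},\\
m(I)&=\min_{x\in I}F(x),&
\beta(I)&=\max_{b\in I}\min\Big\{F(b)-\lambda,\ \min_{x\in I,\,x<b}F(x)\Big\}.
\end{align*}
Empty maxima are $-\infty$ and empty minima are $+\infty$. For a pair $P$, put
\[
X_P=\min\{\beta(B),m(G)\},\qquad Y_P=\max\{\alpha(A),M(G)\},\qquad\Delta_P=X_P-Y_P.
\]

\begin{lemma}\label{lm:pairs}
We have $V_\lambda=V^0+\sum_P\Delta_P^+$, where $V^0$ is known. Each of $X_P$ and $Y_P$ is the value of a known circuit of width $w_P$ with leaves in $W_P$.
\end{lemma}
\begin{proof}
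Apply Lemma~\ref{lm:cross}. The contribution of crossings inside cell $i$ does not depend on the shift $S_i$, so it is known. Let $V^0$ be the total over all cells. Every other crossing $(a,b)$ has $a\in A$ and $b\in B$ for exactly one pair. For a given $y$ and pair, $a$ must be the last position of $A$ with $F\le y$, and $b$ must be the first position of $B$ with $F>y+\lambda$. These positions exist and form a $y$-crossing if and only if $y\ge\alpha(A)$, $y<\beta(B)$ and $M(G)\le y<m(G)$. The set of such $y$ has measure $\Delta_P^+$.

On a single cell, each of $M,m,\alpha,\beta$ is a leaf. For a block $I$ with left half $I_1$ and right half $I_2$,
\begin{align*}
M(I)&=\max\{M(I_1),M(I_2)\},&\alpha(I)&=\min\{\alpha(I_2),\max\{\alpha(I_1),M(I_2)\}\},\\
m(I)&=\min\{m(I_1),m(I_2)\},&\beta(I)&=\max\{\beta(I_1),\min\{m(I_1),\beta(I_2)\}\}.
\end{align*}
This takes six gates per block. Let $h$ be the width of $A$. For $k\ge1$, assign depth $k$ to the gates of the blocks of width $2^{1-k}h$ inside $W_P$, of which there are at most $2^{k+1}$. Each of $X_P,Y_P$ needs at most two further gates, which get depth $0$. Conditions (C1)--(C3) follow.
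\end{proof}

Define the \emph{slack} of a window by $s(I)=m(I)-M(I)$, with $s(\emptyset)=+\infty$. For nonempty $I$ it is a statistic, equal to $\lambda$ minus the oscillation of $F$ on $I$. Enlarging a window cannot increase its slack. Since $\beta(B)\le M(W_P)$ and $\alpha(A)\ge m(W_P)$,
\begin{equation}\label{eq:slack}
\Delta_P\le s(G)\qquad\text{and}\qquad\Delta_P\le-s(W_P)\le w_P+2/D\le2w_P.
\end{equation}

In particular, $\Delta_P\le\lambda$ when the gap is nonempty. We discard all pairs with a nonempty gap and block width $h>\lambda/\eta$. This changes the sum in Lemma~\ref{lm:pairs} by at most $\sum_h3\lambda/h\le6\eta$. \emph{From now on, only the remaining pairs are considered.} They have $O(L)$ different block widths, so $\sum_Pw_P\lesssim L$.

\subsection{Screening the Pairs}

Call $P$ \emph{live} if $\Delta_P>0$, and \emph{dead} otherwise. The next lemma says that the live pairs have constant total width, and that the dead ones are cheap to dismiss.

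\begin{lemma}[Screening Lemma]\label{lm:screen}
We have $\sum_{P\text{ live}}w_P\lesssim1$. Moreover, for every $\gamma>0$ there is a procedure $\Screen(P,\gamma)$, which either passes or rejects $P$, such that
\begin{enumerate}
\item if $u=\Delta_P/(\gamma w_P)\ge0$, it rejects with probability $O(e^{-u})$;
\item the numbers $\kappa(P,\gamma)=\gamma^2\,\E[\text{tosses}]+\Pr[\text{pass}]$ satisfy $\sum_Pw_P\,\kappa(P,\gamma)\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs with an empty gap have total width at most $2$. We pass them without any toss and ignore them in the rest of the proof. For any other pair, let its \emph{core} be the open middle third of its gap. The core has length at least $w_P/9$, and every $t$ in the core satisfies
\[
[t-w_P/9,\ t+w_P/9]\subseteq G\subseteq W_P\subseteq[t-w_P,\ t+w_P].
\]
A point $t$ lies in the cores of $O(1)$ pairs of each block width.

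Suppose that $t$ lies in the cores of two live pairs $P,P'$ with $w_{P'}\ge9w_P$. Then $W_P$ is contained in the gap $G'$ of $P'$, and \eqref{eq:slack} gives the contradiction $0<s(G')\le s(W_P)<0$. So $t$ lies in the cores of $O(1)$ live pairs. Integrating over $t$ proves the first claim.

Put $\theta=\gamma w_P$. The procedure picks $t$ uniformly in the core of $P$. Let $G_i\subseteq G$ be the union of the cells contained in $[t-2^{-i}w_P/9,\ t+2^{-i}w_P/9]$. For $i=R,R-1,\dots,1$, in this order, round $i$ does the following.
\begin{itemize}
\item Take a $2^{i/2}\theta$-estimate of $s(W_P)$, and reject if it exceeds $2^i\theta$.
\item If $G_i\ne\emptyset$, take a $2^{-i/2}\theta$-estimate of $s(G_i)$, and reject if it is below $2\theta$.
\end{itemize}
The procedure stops at the first rejection, and passes $P$ if there is none. By Lemma~\ref{lm:basic}, round $i$ uses $O(2^{-i}\gamma^{-2})$ tosses.

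For Statement 1 we may assume $u\ge3$. By \eqref{eq:slack}, $s(W_P)\le-u\theta$ and $s(G_i)\ge u\theta$. So the rejection probability is at most
\[
\sum_{i\ge1}\Big(2e^{-(2^i+u)^2/2^i}+2e^{-2^i(u-2)^2}\Big)\lesssim e^{-u}.
\]

For Statement 2, call $(P,t)$ \emph{$i$-plausible} if $s(W_P)\le2^{i+1}\theta$ and $s(G_i)\ge\theta$. If it is not $i$-plausible, it survives round $i$ with probability at most $2e^{-2^i}$. Let $i^*=i^*(P,t)$ be the largest $i\in\{1,\dots,R\}$ for which it is not $i$-plausible, or $0$ if there is none. The rounds $i\ge i^*$ cost $O(2^{-i^*}\gamma^{-2})$ in total, and they are all survived with probability $O(2^{-i^*})$. Hence $\kappa(P,\gamma)\lesssim\E_t\,2^{-i^*(P,t)}$, and
\begin{equation}\label{eq:kappa}
\sum_Pw_P\,\kappa(P,\gamma)\lesssim\int_0^1\sum_{P:\ t\in\mathrm{core}(P)}2^{-i^*(P,t)}\,dt.
\end{equation}
Fix $t$ and $i$, and suppose that $(P,t)$ and $(P',t)$ are both $i$-plausible, with $w_{P'}\ge9\cdot2^iw_P$. Then $W_P$ is contained in the window $G_i'$ defined for $(P',t)$. This gives
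\[
\gamma w_{P'}\le s(G_i')\le s(W_P)\le2^{i+1}\gamma w_P,
\]
a contradiction. So only $O(i)$ pairs are $i$-plausible at $t$. A pair with $i^*=i<R$ is $(i+1)$-plausible, so there are $O(i+1)$ such pairs at $t$. There are $O(L)$ pairs with $i^*=R$. The integrand in \eqref{eq:kappa} is therefore $O(\sum_i(i+1)2^{-i}+L2^{-R})=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Put $\gamma_j=2^j\eta$. For a pair $P$, let $J$ be the least integer $j\ge0$ with $2^j\ge\min\{1/\eta,w_P^{-1/2}\}$. For $0\le j\le J$, put
\[
\theta_j=\gamma_jw_P,\qquad\pi_j=\min\{1,4^jw_P\}.
\]
We suppress the dependence of these quantities on $P$. We have $J\le L$, $\gamma_J\le2$ and $4^Jw_P\le4$. It follows that
\begin{equation}\label{eq:pi}
\theta_j^2/\pi_j\le4\eta^2w_P\qquad\text{and}\qquad\pi_j\le\eta^{-2}w_P\gamma_j^2.
\end{equation}
Also, either $\pi_J=1$ or $\theta_J\ge w_P$.

\paragraph{The forms.} We generate a random form $\Phi_j$ as follows. Run $\Screen(P,\gamma_j)$, and if it passes, run $\Test(\Delta_P,\theta_j)$. If the test says yes, we say that level $j$ \emph{accepts}. In that case, run $\Descend(j)$ on the circuits of $X_P$ and $Y_P$ to obtain leaves $X_j$ and $Y_j$, and set $\Phi_j=X_j-Y_j$. In all other cases set $\Phi_j=0$. We always have $\gamma_j|\Phi_j|_1\le\theta_j$.

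Let $\nu_P=1$ for live pairs and $\nu_P=1/L$ for dead pairs. By Lemma~\ref{lm:screen} and $\sum_Pw_P\lesssim L$,
\begin{equation}\label{eq:nu}
\sum_P\nu_Pw_P\lesssim1.
\end{equation}
We claim that independently generated forms satisfy the following bounds, where $\Delta_P^+$ is treated as a constant form:
\begin{align}
\E\|\Phi_j-\Delta_P^+\|_{\gamma_j}^2&\lesssim\nu_P^2\theta_j^2,\label{eq:A}\\
\sum_{j<J}\theta_j^{-2}\,\E\|\Phi_j-\Phi_{j+1}\|_{\gamma_j}^2&\lesssim\nu_P.\label{eq:B}
\end{align}
Write $u_j=\Delta_P/\theta_j$. By Lemmas~\ref{lm:test} and~\ref{lm:screen}, level $j$ accepts with probability at most $4e^{u_j-R}$ if $u_j\le1$, and fails to accept with probability $O(e^{-u_j})$ if $u_j\ge0$. Given acceptance, Statement 1 of the Circuit Lemma shows that $\|\Phi_j-\Delta_P\|_{\gamma_j}^2$ has expectation $O(\theta_j^2)$. Hence $\|\Phi_j\|_{\gamma_j}^2$ has conditional expectation $O((1+u_j^2)\theta_j^2)$.

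If $P$ is dead, the left side of \eqref{eq:A} is $O(e^{u_j-R}(1+u_j^2)\theta_j^2)=O(L^{-2}\theta_j^2)$. Then \eqref{eq:B} follows from the triangle inequality and $J\le L$.

If $P$ is live, the left side of \eqref{eq:A} is $O(\theta_j^2+e^{-u_j}u_j^2\theta_j^2)=O(\theta_j^2)$. In \eqref{eq:B}, the events that levels $j$ and $j+1$ both accept contribute $O(1)$ in total, by Statement 2 of the Circuit Lemma. The event that exactly one of them accepts contributes $O(e^{-R})$ if $u_j\le1$, and $O((1+u_j^2)e^{-u_j/2})=O(1/u_j)$ if $u_j>1$. These terms also sum to $O(1)$, which proves the claim.

\paragraph{The estimator.} Set $\Phi_{J+1}=0$. Independently for each pair $P$ and each $0\le j\le J$, select $(P,j)$ with probability $\pi_j$. For each selected $(P,j)$, generate fresh independent copies of $\Phi_j$ and $\Phi_{j+1}$. Apply the second part of Lemma~\ref{lm:basic}, with parameter $\gamma_j$, to the single form $\Phi_j-\Phi_{j+1}$, and call the result $Z_{P,j}$. Output
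\[
\hat V=V^0+\sum_{(P,j)\text{ selected}}Z_{P,j}/\pi_j.
\]

\paragraph{Bias.} The expected contribution of $P$ telescopes to $\E\Phi_0(\mu)$. By \eqref{eq:A}, this is within $O(\nu_P\eta w_P)$ of $\Delta_P^+$. By \eqref{eq:nu} and Lemma~\ref{lm:pairs}, the total bias is $O(\eta)$, including the loss from the discarded pairs.

\paragraph{Variance.} The terms are independent. For $j<J$, the variance of term $(P,j)$ is at most $\E\|\Phi_j-\Phi_{j+1}\|_{\gamma_j}^2/\pi_j$. By \eqref{eq:pi} and \eqref{eq:B}, these variances sum over $j$ to $O(\eta^2\nu_Pw_P)$.

For $j=J$, \eqref{eq:A} gives $\E(Z_{P,J}-\Delta_P^+)^2\lesssim\nu_P^2\theta_J^2$. This bounds the variance if $\pi_J=1$. Otherwise $\theta_J\ge w_P$, so \eqref{eq:slack} gives $\Delta_P^+\le2\nu_P\theta_J$, and thus $\E Z_{P,J}^2\lesssim\nu_P^2\theta_J^2$. In both cases the variance is $O(\nu_P^2\theta_J^2/\pi_J)=O(\eta^2\nu_Pw_P)$. By \eqref{eq:nu}, the variance of $\hat V$ is $O(\eta^2)$.

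\paragraph{Number of tosses.} Let $C_{P,j}$ be the expected cost of generating $\Phi_j$, plus $\gamma_j^{-2}$ times the probability that level $j$ accepts. Once the forms are generated, computing $Z_{P,j}$ needs tosses only if level $j$ or $j+1$ accepted. So by \eqref{eq:pi}, the total expected cost is
\[
O\Big(\eta^{-2}\sum_Pw_P\sum_{j\le J}\gamma_j^2C_{P,j}\Big).
\]
Suppose a dead pair passes the screen. The test then has expected cost $O(\gamma_j^{-2})$. It says yes with probability $O(L^{-2})$, and in that case the descents have expected cost $O(L\gamma_j^{-2})$. Thus $\gamma_j^2C_{P,j}\lesssim\kappa(P,\gamma_j)$ for dead pairs.

For a live pair, the tests of $\Delta_P$ contribute $O(L+R^3)$ to the inner sum, because $1<u_j<2R$ holds for $O(R)$ values of $j$. The descents contribute $O(L)$, by Statement 3 of the Circuit Lemma. So the inner sum is $O(L+\sum_j\kappa(P,\gamma_j))$.

By Lemma~\ref{lm:screen}, the total expected cost is at most a constant times
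\[
\eta^{-2}\Big(L\sum_{P\text{ live}}w_P+\sum_{0\le j\le L}\sum_Pw_P\,\kappa(P,\gamma_j)\Big)\lesssim L/\eta^2.
\]
This proves Theorem~\ref{thm:price}.\qed

\subsection{Optimizing the Price}

\citet{CRTA26} proved that a convex function of one variable can be minimized from noisy evaluations without a logarithmic loss. We include a short proof of the variant that we need.

\begin{lemma}\label{lm:search}
Let $\epsilon\in(0,\frac12)$. Let $\Psi$ be convex and continuous on a compact interval, with minimum $\Psi^*$, and suppose that $\Psi\le\Psi^*+4$ on the middle third. Suppose that for every interior point $\lambda$ and every $\sigma\in[\epsilon/32,1]$, we can estimate $\Psi(\lambda)$ with mean squared error at most $\sigma^2/4$ at expected cost at most $Q/\sigma^2$. Then we can estimate $\Psi^*$ within $\epsilon$ with probability $0.99$ at expected cost $O(Q/\epsilon^2)$.
\end{lemma}
\begin{proof}
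We run rounds with $\rho=4,2,1,\dots$, ending with the first round in which $\rho\le\epsilon$. Each round starts with an interval $I$ that contains a fixed minimizer $\lambda^*$, and on whose middle third $\Psi\le\Psi^*+\rho$.

Divide $I$ into $48$ equal steps, and estimate $\Psi$ at the $47$ interior grid points. Use $\sigma=\rho/16$ and take medians of $O(\log(4\rho/\epsilon))$ repetitions. Then all errors are at most $\rho/16$, except with probability $\epsilon/(400\rho)$. Let $z$ be the smallest estimate, and keep the points whose estimate is at most $z+\rho/4$. The next interval is the convex hull of the kept points, extended by one step on each side.

Assume that all errors are at most $\rho/16$. Call an interior grid point \emph{good} if $\Psi\le\Psi^*+\rho/8$ there. Contracting the middle third toward $\lambda^*$ by a factor of $8$ gives a closed interval, two steps long, in the interior of $I$. By convexity, its grid points are good, so there are at least two good points. It follows that $\Psi^*-\rho/16\le z\le\Psi^*+3\rho/16$, that all good points are kept, and that $\Psi\le\Psi^*+\rho/2$ on the hull. The hull is at least one step long, so it contains the middle third of the next interval. Every interior grid point between $\lambda^*$ and a good point is good, so the next interval contains $\lambda^*$. This maintains the invariant.

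We output the last value of $z$. The failure probabilities sum to at most $0.01$. The expected cost is $O(\sum_\rho Q\rho^{-2}\log(4\rho/\epsilon))=O(Q/\epsilon^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to obtain error $5\epsilon$ and then rescale $\epsilon$. Put $K=\min\{d,1/\epsilon\}$, and let $D$ be the least power of two with $D\ge dK$. Draw a pool whose size $n=O(d/\epsilon^2)$ is a multiple of $D$.

\paragraph{Passing to the pool.} Attach an independent uniform number in $[0,1]$ to each point, and order the points lexicographically. Unions of $d$ intervals in this order have VC-dimension at most $2d$, and their optimal error is still $\opt_d$. Indeed, such a hypothesis is nonconstant on finitely many fibers $\{x\}\times[0,1]$. Replacing it on each of these fibers by the more likely label increases neither its error nor its number of intervals. So with probability $0.99$, the least empirical error is within $\epsilon$ of $\opt_d$.

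Fix the pool and its hidden labels. Let $\xi_1,\dots,\xi_n$ be the labels in sorted order, written as $\pm1$, and let $p$ be the fraction that are positive. Put $H(x)=\frac1n\sum_{x'\le x}\xi_{x'}$. The least empirical error equals $p-\Gamma_d(H)$. We estimate $p$ within $\epsilon$ with probability $0.99$ using $O(\epsilon^{-2})$ queries.

\paragraph{Building a coin path.} Split $\{1,\dots,n\}$ into $D$ equal groups of consecutive positions. These are the cells, with position $0$ added to the first. To toss coin $i$, query a uniformly random member of group $i$. For $x$ in cell $i$ we have $H(x)=S_i+\phi_0(x)$, where
\[
\phi_0(x)=\frac1D\,\E\big[\xi_t\one[t\le x]\big],\qquad t\text{ uniform in group }i.
\]
We next find $\phi$ with $|\phi|\le1/D$ and $|\phi-\phi_0|\le\epsilon/d$ everywhere. If $d\ge1/\epsilon$, then $1/D\le\epsilon/d$ and we take $\phi=0$. Otherwise $d^2\le D\le2d^2$. In that case we query
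\[
r=\big\lceil2d^2\ln(200D)/(D\epsilon)^2\big\rceil
\]
independent uniform members of each group, and let $\phi$ be the empirical version of $\phi_0$. By \eqref{eq:dkw} with $z=D\epsilon/d$ and a union bound, this succeeds with probability $0.99$. It uses $Dr\le D+2\epsilon^{-2}\ln(200D)\lesssim\epsilon^{-2}\log(1+K)$ queries.

Let $F(x)=S_i+\phi(x)$ be the resulting coin path. The gain of a string with at most $d$ runs is a signed sum of at most $2d$ values of the path. Hence $|\Gamma_d(F)-\Gamma_d(H)|\le2\epsilon$, and in particular $\Gamma_d(F)\le2$.

\paragraph{Estimating $\Gamma_d(F)$.} By Lemma~\ref{lm:dual}, $\Gamma_d(F)$ is the minimum $\Psi^*$ of $\Psi$ on $[0,6/d]$, and it is attained at some $\lambda^*\le2/d$. Since $V_\lambda$ is nonincreasing in $\lambda$, on the middle third we have $\Psi(\lambda)\le V_{\lambda^*}+4\le\Psi^*+4$.

We apply Lemma~\ref{lm:search}, evaluating $\Psi$ by Theorem~\ref{thm:price} with $\eta$ a small constant multiple of $\sigma$. Every call has $\eta\gtrsim\epsilon$ and $\lambda D\le12K$. If $K=d$, then $D\le2K^2$. If $K=1/\epsilon$, then $(1+\lambda D)/\eta\lesssim K^2$. In both cases $L\lesssim\log(1+K)$. So we obtain $\Gamma_d(F)$ within $\epsilon$ with probability $0.99$, using $O(\epsilon^{-2}\log(1+K))$ queries in expectation.

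We output the estimate of $p$ minus the estimate of $\Gamma_d(F)$. Its error is at most $5\epsilon$ with probability at least $0.96$. Finally, we abort if the number of queries exceeds $100$ times our bound on its expectation. This makes the query bound worst-case and adds at most $0.01$ to the failure probability.\qed

\section{Lower Bound Results}

The lower bound allows the algorithm to know the distribution and to query any point. It therefore applies to active algorithms with pools of any size. For $\delta=\frac13$ it matches Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\epsilon\in(0,\frac1{10}]$ and $\delta\in(0,\frac13]$, and let $N$ be a sufficiently large multiple of $d$. Suppose an algorithm with query access to an arbitrary $f:\{1,\dots,N\}\to\{0,1\}$ estimates the distance from $f$ to $\calI(d)$, under the uniform distribution, within $\epsilon$ with probability at least $1-\delta$. Then its worst-case number of queries is
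\[
\Omega\Big(\frac{\log(1/\delta)}{\epsilon^2}\,\log\Big(2+\min\Big\{\frac d{\log(1/\delta)},\frac1\epsilon\Big\}\Big)\Big).
\]
\end{theorem}

We first prove a lemma about a single coin. Let $\tau_0>0$ and $\tau_k=2^k\tau_0$ for $1\le k\le\ell$, with $\tau_\ell\le\frac12$, and put $b_k=\tanh\tau_k$. Consider a coin whose mean is $b_k$ or $-b_k$ with equal probability. After $t$ tosses with sum $S$, its likelihood ratio against a fair coin is
\[
\Lambda_k(t)=\frac{\cosh(\tau_kS)}{(\cosh\tau_k)^t}.
\]
Let $\psi(x)=(x-1)^2/(x+1)$, and write $\E_\fair$ for expectation under fair tosses.

\begin{lemma}\label{lm:onecoin}
Every bounded stopping time $T$ satisfies $\sum_{k=1}^\ell b_k^{-2}\,\E_\fair\,\psi(\Lambda_k(T))\lesssim\E_\fair T$. The constant does not depend on $\ell$ or $\tau_0$.
\end{lemma}
\begin{proof}
The potential $\sum_kb_k^{-2}\psi(\Lambda_k)$ starts at zero. It suffices to show that from any state, one fair toss raises it by $O(1)$ in expectation. Put $u_k=\tau_k|S|$. The toss multiplies $\Lambda_k$ by $1\pm z_k$ with equal probability, where $z_k=b_k\tanh u_k\le\frac12$. Since $\psi(x)=x-3+4/(x+1)$, the expected increase of $\psi(\Lambda_k)$ is
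\[
\frac{4\Lambda_k^2z_k^2}{(1+\Lambda_k)\big((1+\Lambda_k)^2-\Lambda_k^2z_k^2\big)}\le\frac{6z_k^2\Lambda_k^2}{(1+\Lambda_k)^3}\le6z_k^2\,e^{-|\ln\Lambda_k|}.
\]
So we must show that $\sum_k\tanh^2(u_k)\,e^{-|\ln\Lambda_k|}\lesssim1$. This is clear if $S=0$. Otherwise put $r_k=t\ln(\cosh\tau_k)/u_k$, so that $|\ln\Lambda_k-u_k(1-r_k)|\le\ln2$. Since $\tau_k^2/3\le\ln\cosh\tau_k\le\tau_k^2/2$, we have $r_k=\Theta(t\tau_k/|S|)$. Thus only $O(1)$ indices have $r_k\in[\frac12,\frac32]$, and each contributes at most $1$. Every other index contributes at most $2u_k^2e^{-u_k/2}$. These terms sum to $O(1)$ because $u_{k+1}=2u_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split the domain into $d$ equal groups of consecutive points. Given $\mu\in[-1,1]^d$, label each point of group $i$ independently, with label $1$ having probability $(1+\mu_i)/2$. We may assume that no query is repeated, so a query in group $i$ is a fresh toss of a coin with mean $\mu_i$.

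The least expected error of a hypothesis in $\calI(d)$ is $\frac12-\frac1{2d}\sum_i|\mu_i|$. It is attained by the union of the groups with $\mu_i>0$. The class has at most $(N+1)^{2d}$ restrictions to the domain. By Hoeffding's inequality and a union bound, for large $N$ the distance from $f$ to $\calI(d)$ is within $\epsilon/4$ of this value, except with probability $\delta/10$.

\emph{Two hypotheses.} Put $\tau_0=32\epsilon$ and $d'=d/\ln(20/\delta)$. Let $\ell$ be the largest integer with $2^\ell\tau_0\le\min\{\frac12,\epsilon\sqrt{d'}\}$. Then $\ell\ge\frac12\log_2\min\{d',1/\epsilon\}-7$. So it suffices to show that the query bound $q$ satisfies $q\gtrsim\max\{1,\ell\}\,\epsilon^{-2}\log\frac1\delta$.

Assume first that $\ell\ge1$. Put $\zeta_k=16\epsilon/b_k$, which is at most $\frac12$ because $b_k\ge\tau_k/2\ge32\epsilon$. Under hypothesis $\calH_h$, for $h\in\{0,1\}$, the $\mu_i$ are drawn independently as follows. Choose $k$ uniformly from $\{1,\dots,\ell\}$. With probability $(1+h\zeta_k)/2$, set $\mu_i=\pm b_k$ with a uniform sign. Otherwise set $\mu_i=0$.

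The values of $\E|\mu_i|$ under the two hypotheses differ by $8\epsilon$. Since $|\mu_i|\le\epsilon\sqrt{d'}$, Hoeffding's inequality puts $\frac1d\sum_i|\mu_i|$ within $\epsilon$ of its expectation, except with probability $\delta/10$. So there are numbers $a_0$ and $a_1=a_0-4\epsilon$ such that under $\calH_h$, the distance is within $3\epsilon/4$ of $a_h$, except with probability $\delta/5$. The algorithm therefore identifies $h$ with error probability at most $1.2\,\delta\le0.4$. A tolerant tester with threshold $a_1+\epsilon$ would do the same. By data processing, the laws $\mathbb P_0,\mathbb P_1$ of the random seed and the transcript satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\gtrsim\log(1/\delta).
\end{equation}

\emph{Bounding the divergence.} Under $\calH_h$, a string of outcomes of one coin has likelihood ratio
\[
p_h=\frac1{2\ell}\sum_{k=1}^\ell\big(1+\Lambda_k+h\zeta_k(\Lambda_k-1)\big)
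\]
against fair tosses. Let $\omega_i$ be the string of outcomes observed from coin $i$, and let $T_i$ be its length. The likelihood of a transcript factors over the coins, so
\[
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)=\sum_{i=1}^d\E_{\calH_1}\ln\frac{p_1(\omega_i)}{p_0(\omega_i)}.
\]
Write the outcomes of each coin on a tape in advance. Under $\calH_1$ the tapes are independent. Condition on the seed and on all tapes except the $i$th. Then $T_i$ is a bounded stopping time for tape $i$. By $\ln x\le x-1$, the Cauchy--Schwarz inequality and Lemma~\ref{lm:onecoin}, the conditional value of the $i$th term is at most
\[
\E_\fair\frac{(p_1-p_0)^2}{p_0}\le\frac1{2\ell}\sum_{k=1}^\ell\zeta_k^2\,\E_\fair\,\psi(\Lambda_k(T_i))\lesssim\frac{\epsilon^2}\ell\,\E_\fair T_i.
\]
Under $\calH_1$, coin $i$ is fair with probability at least $\frac14$. Hence $\E_\fair T_i\le4\,\E_{\calH_1}T_i$, with the same conditioning. Removing the conditioning and using $\sum_iT_i\le q$, we get $\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\lesssim\epsilon^2q/\ell$. Together with \eqref{eq:kl}, this gives the required bound.

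If $\ell<1$, let $\calH_h$ instead set every $\mu_i$ to $8h\epsilon$. Then \eqref{eq:kl} holds for the same reason, and each query adds at most $64\epsilon^2$ to the divergence. So $q\gtrsim\epsilon^{-2}\log\frac1\delta$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Backurs et~al.(2020)]{BBG20}
A.~Backurs, A.~Blum, and N.~Gupta. Active local learning. In \emph{COLT}, 2020.

\bibitem[Balcan et~al.(2012)]{BBBY12}
M.-F.~Balcan, E.~Blais, A.~Blum, and L.~Yang. Active property testing. In \emph{FOCS}, 2012.

\bibitem[Blais et~al.(2021)]{BFH21}
E.~Blais, R.~Ferreira Pinto~Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.

\bibitem[Blum and Hu(2018)]{BH18}
A.~Blum and L.~Hu. Active tolerant testing. In \emph{COLT}, 2018. arXiv:1711.00388.

\bibitem[Canonne et~al.(2019)]{CGGKW19}
C.~Canonne, E.~Grigorescu, S.~Guo, A.~Kumar, and K.~Wimmer. Testing $k$-monotonicity: The rise and fall of Boolean functions. \emph{Theory of Computing}, 15(1), 2019.

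\bibitem[Carpentier et~al.(2026)]{CRTA26}
A.~Carpentier, C.~Rouyer, A.~Tsybakov, and A.~Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.

\bibitem[Chen et~al.(2026)]{CFHS26}
X.~Chen, R.~Ferreira Pinto~Jr., N.~Harms, and R.~Servedio. Testable testing: Distribution-robust property testing. arXiv:2611.27033, 2026.

\bibitem[Dewasurendra(2026)]{Dew26}
P.~Dewasurendra. \emph{When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions}, and \emph{The price of a kink: Optimal estimation of nested expectations}. Preprints, December 2026, as cited in arXiv:2612.50848.

\bibitem[Giles(2008)]{Gil08}
M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Giles and Haji-Ali(2019)]{GH19}
M.~Giles and A.-L.~Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7, 2019.

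\bibitem[Greengard and Rokhlin(1987)]{GR87}
L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{Journal of Computational Physics}, 73(2), 1987.

\bibitem[Heinrich(2001)]{Hei01}
S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.

\bibitem[Kearns and Ron(2000)]{KR00}
M.~Kearns and D.~Ron. Testing problems with sublearning sample complexity. \emph{Journal of Computer and System Sciences}, 61(3), 2000.

\bibitem[Kothari et~al.(2014)]{KNOW14}
P.~Kothari, A.~Nayyeri, R.~O'Donnell, and C.~Wu. Testing surface area. In \emph{SODA}, 2014.

\bibitem[Lee and Valiant(2021)]{LV21}
J.~Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021. arXiv:1904.09228.

\bibitem[{\L}ochowski(2017)]{Loc17}
R.~{\L}ochowski. On a generalisation of the Banach indicatrix theorem. \emph{Colloquium Mathematicum}, 2017. arXiv:1503.01746.

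\bibitem[Massart(1990)]{Mas90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem[Neeman(2014)]{Nee14}
J.~Neeman. Testing surface area with arbitrary accuracy. In \emph{STOC}, 2014.

\bibitem[Parnas et~al.(2006)]{PRR06}
M.~Parnas, D.~Ron, and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{Journal of Computer and System Sciences}, 72(6), 2006.

\bibitem[Rhee and Glynn(2015)]{RG15}
C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem[Talagrand(1994)]{Tal94}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1), 1994.

\end{thebibliography}
\end{document}
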